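# Gibbs sampling for Pólya urn based density estimators: a computational threshold at $\sqrt n$ components and choice of prior parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Bhattacharya (2008), $n$ observations follow an equally weighted mixture of $M$ components, whose parameters come from a Pólya urn with precision $\alpha$ and base measure $G_0$. Mukhopadhyay and Bhattacharya (2012) recommended $M=n^b$ with $b<1/2$. We show that, for kernels with bounded likelihood ratios, $1/2$ is the critical exponent for computing the posterior, and that the tractable side is $b>1/2$.

Suppose that $M\ge C\sqrt n\log^4(n+M)$, that $G_0$ has finite support, and that $\alpha G_0$ gives each support point at least a certain absolute constant mass. Then, for every data set, the posterior of the Dirichlet process weights is log-concave, and the Gibbs sampler with allocation variables integrated out has relaxation time $O(M^2)$. The constant $C$ depends only on the likelihood ratio bound, and not on the dimension or the number of support points. Continuous $G_0$ is covered when $\alpha$ is large enough.

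For $M$ of order $n^b$ with $0<b<1/2$, the sampler can need time $\exp(cn^{1-2b})$ in a correctly specified univariate normal mixture. Moreover, no polynomial time sampler works for all such kernels and data unless NP = RP. Finally, for correctly specified models on $N$ support points, we give tractable prior parameters with Bayesian MISE of order at most $\min(N/n,n^{-1/2})$, up to logarithms.

## 1 Introduction

Mixtures based on the Dirichlet process are a standard tool of Bayesian density estimation, and they are almost always fitted by Markov chain Monte Carlo. Their prior parameters must therefore meet two demands: the posterior should be accurate, and it should be possible to sample from it. This paper is mainly about the second demand.

### 1.1 Two models based on the Dirichlet process

Let $K(y\mid t)$, $t\in\Theta$, be a family of densities, and let $F\sim DP(\alpha G_0)$.

#### 1.1.1 The EW model

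In the model of Lo (1984) and Escobar and West (1995), abbreviated EW, the observations $Y_1,\dots,Y_n$ are independent with density $\int K(\cdot\mid t)\,dF(t)$. The likelihood is a product of linear functions of $F$, so it is log-concave in $F$.

#### 1.1.2 The SB model

To reduce the cost of computation, Bhattacharya (2008), abbreviated SB, bounded the number of components:
$$
Y_i\mid\theta\overset{iid}\sim f_\theta=\frac1M\sum_{j=1}^MK(\cdot\mid\theta_j),\qquad \theta_1,\dots,\theta_M\mid F\overset{iid}\sim F .
$$
Marginally, $\theta=(\theta_1,\dots,\theta_M)$ follows a Pólya urn. We allow $\alpha=\infty$, meaning that the $\theta_j$ are independent with law $G_0$. We write $\Pi$ for the posterior of $\theta$. The likelihood of $F$ is now
$$
\mathcal L(F)=\int\prod_{i=1}^nf_\theta(Y_i)\,dF(\theta_1)\cdots dF(\theta_M).\tag{1.1}
$$
This is a homogeneous polynomial of degree $M$ in $F$, with no evident concavity.

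Mukhopadhyay and Bhattacharya (2012) asked how $M$ and $\alpha$ should grow with $n$. Because (1.1) is hard to handle, they studied a modified estimator with a vanishing kernel scale, and arrived at $M=n^b$, $\alpha=n^\omega$ with $\omega<b<1/2$. We work with the original model and do not use their results.

### 1.2 The Gibbs sampler

The sampler studied here picks $j$ uniformly and redraws $\theta_j$ from its full conditional distribution,
$$
\Pi(d\theta_j\mid\theta_{-j})\propto\prod_{i=1}^nf_\theta(Y_i)\,\Big\{\alpha G_0+\sum_{k\ne j}\delta_{\theta_k}\Big\}(d\theta_j).
$$
It uses no allocation variables. If $G_0$ has $N$ support points, an update costs $O(nN)$ arithmetic operations.

For a function $\Phi$ of several random coordinates, let $\mathcal E(\Phi)$ be the sum, over coordinates, of the expected variance of $\Phi$ given all the other coordinates. The *relaxation time* $T_{\rm rel}$, or inverse spectral gap, is the least constant such that
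$$
\operatorname{Var}_\Pi\Phi\le T_{\rm rel}\,M^{-1}\mathcal E(\Phi)\qquad\text{for all }\Phi\in L^2(\Pi).
$$

### 1.3 Discussion of earlier work

Guarantees for sampling mixture posteriors have usually relied on a particular kernel or on assumptions about the data. Tosh and Dasgupta (2014) give slowly mixing Gaussian examples. Mou et al. (2019) obtain polynomial mixing for a power posterior in a symmetric two-component Gaussian model. Wang, Chen and Chewi (2026) prove a Poincaré inequality near the true parameter. The preprint arXiv:2612.29319 samples the labels of data drawn from a Gaussian mixture.

The SB posterior is also a system of $M$ particles with a convex mean-field energy. Wang (2024) and Chewi, Nitanda and Zhang (2024) prove log-Sobolev inequalities for such systems, uniformly in the number of particles, at a fixed temperature. Here the inverse temperature is $n/M$. For a general kernel, even the one-particle constants in Wang's theorem are only bounded by $e^{O(n/M)}$, which is polynomial when $M\gtrsim n/\log n$.

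Strong convex interactions have been treated when they are pairwise. Mikulincer and Sohn (2025) handle Ising models with one large negative eigenvalue, through a sharp approximation of the covariance matrix. Their strategy is the closest to ours. Guo, Spielman and Zhang (2026) treat an Ising model arising in vector balancing, and related pairwise systems. The mixture log-likelihood has interactions of all orders and unbounded rank, and the Pólya urn adds an attractive interaction.

## 2 Overview of our contributions

Moving one component changes $f_\theta$ by order $1/M$. Two components thus interact with strength $n/M^2$, and the total interaction felt by one component is $n/M$. Weak dependence arguments need the second quantity to be small. We show that it is essentially enough for the first to be small, which places the threshold at $M\approx\sqrt n$.

Section 3 gives the assumptions. Section 4 shows that above the threshold (1.1) is log-concave up to a fixed monomial, and deduces rapid mixing for all data. Section 5 shows that the exponent $1/2$ cannot be lowered for the Gibbs sampler or, unless NP = RP, for any algorithm. Section 6 turns to Bayesian MISE and the choice of $M$ and $\alpha$. Proofs are in the supplement, whose sections carry the prefix "S-".

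## 3 Assumptions on the kernel and the prior

Assume that $0<\inf_tK(y\mid t)\le\sup_tK(y\mid t)<\infty$, and put
$$
B(y)=\frac{\sup_tK(y\mid t)}{\inf_tK(y\mid t)},\qquad \beta_n=\Big\{\sum_{i=1}^nB(Y_i)^4\Big\}^{1/2}.
$$
Below, $C_*$ is a sufficiently large absolute constant.

**(A1)** $M\ge C_*\beta_n\log^4(n+M)$.

**(A2)** The set $\Theta$ is partitioned into finitely many cells $\Theta_1,\dots,\Theta_N$ such that
$$
\sum_{i=1}^n\max_k\operatorname*{osc}_{\Theta_k}\log K(Y_i\mid\cdot)\le1,\qquad \alpha_*:=\alpha\min_kG_0(\Theta_k)\ge C_* .
$$
Here $\operatorname{osc}$ denotes supremum minus infimum.

If $B$ is bounded, then $\beta_n=O(\sqrt n)$. This covers truncated normal kernels whose location and positive scale range over compact sets. For independent, identically distributed data, $E\,B(Y_1)^4<\infty$ suffices almost surely. That covers correctly specified normal location mixtures on a compact set.

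When $G_0$ has finite support, we take $\Theta$ to be that support and the cells to be its points. For $G_0$ uniform on $N$ points, (A2) reads $\alpha\ge C_*N$. In particular $\alpha$ may be far smaller than $M$, so that the urn produces many ties. If instead $G_0$ has a density bounded below on a compact interval and $\log K$ is uniformly Lipschitz in $t$, then (A2) holds once $\alpha$ exceeds a constant multiple of $n$.

## 4 Log-concavity and rapid mixing above the threshold

### 4.1 The likelihood of the random measure

**Theorem 4.1.** *There is an absolute constant $C_0$ such that, under (A1), for any $N$ and any $t_1,\dots,t_N\in\Theta$, the function*
$$
\lambda\mapsto\mathcal L\Big(\sum_k\lambda_k\delta_{t_k}\Big)\prod_k\lambda_k^{C_0}
$$
*is log-concave on $(0,\infty)^N$. In particular, if $G_0$ has finite support and (A2) also holds, the posterior density of the weights of $F$ is log-concave.*

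*Proof.* See Section S-2. The main work is a variance inequality, proved in Section S-1. ∎

### 4.2 The main result for the Gibbs sampler

**Theorem 4.2.** *Assume (A1). With an absolute constant $C$, the following hold.*

1. *If $G_0$ has finite support and (A2) holds, then $T_{\rm rel}\le CM(1+M/\alpha_*)$.*
2. *For any $G_0$, if (A2) holds, then $T_{\rm rel}\le CM(1+M/\alpha_*)^2$.*
3. *For any $G_0$, if $\alpha=\infty$, then $T_{\rm rel}\le CM$.*

*Proof.* See Section S-2. ∎

*Remark 1:* No model is assumed for the data. There is no identifiability or separation condition, and $\Theta$ needs no geometric structure.

*Remark 2:* The prior has density at most $\prod_iB(Y_i)$ with respect to $\Pi$, and the transition operator is an average of projections. Started from the prior, the sampler is therefore within total variation distance $\varepsilon$ of $\Pi$ after $T_{\rm rel}\{\sum_i\log B(Y_i)+\log(1/\varepsilon)\}$ steps. In case 1 this is a polynomial time algorithm. For continuous $G_0$ the theorem counts exact updates, whose cost depends on $\Theta$.

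*Remark 3:* The order in case 1 cannot be improved. Take a kernel that is constant in $t$ and two support points of equal mass. The centred number of components at one point is an eigenfunction, and it gives $T_{\rm rel}\ge M(\alpha+M-1)/\alpha$.

*Remark 4:* We do not claim that the power of the logarithm in (A1) is sharp. The factor $B$ can be very large for well separated kernels. The theorem says nothing about a fixed $\alpha$ with a non-atomic $G_0$ as $n\to\infty$.

## 5 Intractability below the threshold

### 5.1 Slow mixing for a normal mixture

**Theorem 5.1.** *There are $h,c>0$ with the following property. Let $K(\cdot\mid t)$ be the $N(t,1)$ density, let $G_0$ be uniform on $\{-h,0,h\}$, and let the data be independent with density $\int K(\cdot\mid t)\,dG_0(t)$. Let $M\to\infty$ through multiples of 3, with $M=o(\sqrt n)$. Then, for any $\alpha=\alpha_n\in(0,\infty]$, with probability tending to one,*
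$$
T_{\rm rel}\ge\exp(cn/M^2).
$$

*Proof.* See Section S-3.1. ∎

In this example $\beta_n=O(\sqrt n)$ almost surely. For $\alpha\ge3C_*$ and $M$ of order $n^b$, the same model thus passes from stretched exponential to polynomial relaxation as $b$ crosses $1/2$.

### 5.2 Hardness for arbitrary algorithms

**Theorem 5.2.** *Fix $0<b<1/2$ and any sequence $\alpha_n\in[1,\infty]$, and let $M=\lceil n^b\rceil$. Consider instances whose sample and parameter spaces have at most $n$ points, with $B\le2$ and $\min_tG_0(t)\ge1/n$, and with $K$ and $G_0$ given by rationals of $O(\log n)$ bits. Unless NP = RP, no randomized polynomial time algorithm samples within total variation distance $1/4$ of $\Pi$ for all such instances and all data.*

*Proof.* See Section S-3.2. ∎

For $\alpha_n\ge C_*n$ these instances satisfy (A2). The obstruction is then the small number of components alone.

## 6 Bayesian MISE and choice of the prior parameters

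For a true density $f_0$, Mukhopadhyay and Bhattacharya (2012) define
$$
MISE=\iint(f_\theta-f_0)^2f_0\,dy\,d\Pi(\theta).
$$
The following bound uses standard arguments. Its role is to show that the tractable region contains statistically good priors.

**Proposition 6.1.** *Let $K\le\bar K$, let $G_0$ be uniform on $N$ points, and let $\alpha=\alpha_*N$ with $\alpha_*$ a positive integer. Let the data be independent with density $f_0=\int K(\cdot\mid t)\,dF_0(t)$, where $F_0$ is supported on these points. Then*
$$
E_0[MISE]\le4\bar K^2\min(N,M)\Big\{\frac{(2+\alpha_*)\log(M+\alpha)}n+\frac{E_0B(Y_1)^2}{M^2}\Big\}.
$$

*Proof.* See Section S-4. ∎

In this setting, suppose that $\bar K$ and $E_0B(Y_1)^4$ stay bounded, and take
$$
M=\lceil C\sqrt n\log^4n\rceil,\qquad\alpha=\lceil C_*\rceil N .
$$
For large $C$, (A1) holds for all data if $B$ is uniformly bounded. Otherwise it holds with probability $1-O(C^{-2})$, by Markov's inequality. Under (A1), $T_{\rm rel}=O(n\log^8n)$. The expected Bayesian MISE is $O\{\min(N,M)\log(nN)/n\}$. Up to logarithms this is $\min(N/n,n^{-1/2})$, the worst-case optimal rate for convex aggregation of $N$ densities (Rigollet and Tsybakov, 2007).

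## Description of the supplement

Section S-1 proves the variance inequality. Sections S-2, S-3 and S-4 prove the results of Sections 4, 5 and 6, respectively.

# Supplementary Material

Throughout, $|\cdot|$ is the Euclidean norm, $C$ denotes absolute constants, and $\asymp$ means equality up to such constants. To *pin* a coordinate is to condition on its value.

## S-1 A variance inequality

Fix $n$, $M$ and numbers $\gamma_1,\dots,\gamma_n\ge1/M$. Put
$$
\epsilon=M\Big(\sum_i\gamma_i^4\Big)^{1/2},\qquad L=\max\{L_0,\lceil\log(2n+M)\rceil\},\qquad\delta=\frac1L,\qquad H=L^3 .
$$
We assume that $\epsilon\le c_0L^{-4}$. Here the integer $L_0$ is a large absolute constant and $c_0$ is a small one. The constants $C$ depend on neither. Since $\epsilon\ge1/M$, we have $M>8H$.

A *system with $m\le M$ components and floor $\ell\ge1$* consists of a finite set $\mathcal T$, weights $G(t)>0$, vectors $x_t\in\prod_i[0,\gamma_i]$ and a vector $s\in[\ell,\infty)^n$. Its law on $\mathcal T^m$ is
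$$
P(\theta)=\frac1{Z_m(s)}\prod_{j=1}^mG(\theta_j)\prod_{i=1}^nf_i,\qquad f=s+\sum_{j=1}^mx_{\theta_j}.
$$
Both $|x_t|$ and $|x_t-x_{t'}|$ are at most $|\gamma|\le\epsilon$. Pinning a component gives a system with the same floor.

Let $U_i=1/f_i$ and $\rho_t=mP(\theta_1=t)$. For $g\in\mathbb R^{\mathcal T}$ put
$$
S_g=\sum_jg(\theta_j),\qquad\|g\|^2=\langle g,g\rangle=\sum_t\rho_tg_t^2,\qquad\|g\|_*^2=\sum_t\min(\delta^2\rho_t,1)\,g_t^2 .
$$
Call $g$ *centred* if $\sum_t\rho_tg_t=0$.

**Theorem S-1.1.** *Every system with $M$ components and floor 5 satisfies*
$$
\operatorname{Var}S_g\le\|g\|^2+C\|g\|_*^2\qquad\text{for all }g,\tag{S.1}
$$
*and $\operatorname{Var}\Phi\le C\mathcal E(\Phi)$ for all $\Phi$.*

The proof alternates two operations. Doubling the number of components loses constant factors, and raising the floor slightly recovers them.

### S-1.1 Doubling the number of components

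Say that a law satisfies $SI(\eta)$ if
$$
\operatorname{Var}\sum_jg_j(\theta_j)\le(1+\eta)\sum_j\operatorname{Var}g_j(\theta_j)\qquad\text{for all }g_1,g_2,\dots.
$$
This is spectral independence (Anari, Liu and Oveis Gharan, 2020). Parts (b) and (c) of the next lemma are the local-to-global theorem of Alev and Lau (2020) and the trickle-down theorem of Oppenheim (2018). We include their short proofs.

**Lemma S-1.2.** *Let $P$ have full support on a product of $k$ finite sets.*

*(a) If $P$ satisfies $SI(\eta)$, then $(k-1-\eta)\operatorname{Var}\Phi\le\sum_jE\operatorname{Var}(\Phi\mid\theta_j)$.*

*(b) If $P$ and all its pinnings satisfy $SI(\eta)$ with $\eta\le1/2$, then $\operatorname{Var}\Phi\le(ek)^{2\eta}\mathcal E(\Phi)$.*

*(c) If $k\ge3$ and each pinning of one coordinate satisfies $SI(\eta')$, then the best constant $\eta$ for $P$ satisfies $(k-1)/\eta\ge(k-2)/\eta'-1$.*

*Proof.* By duality, $SI(\eta)$ gives $\sum_j\operatorname{Var}E(\Phi\mid\theta_j)\le(1+\eta)\operatorname{Var}\Phi$, which is (a). Induction on $k$ then gives (b), with constant $\prod_{l=1}^{k-1}(1-\eta/l)^{-1}\le(ek)^{2\eta}$.

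For (c), take an extremal $S=\sum g_j(\theta_j)$ with $Eg_j=0$ and $\sum Eg_j^2=1$. Then $E(S\mid\theta_l)=(1+\eta)g_l$. By Cauchy–Schwarz,
$$
\sum_{j\ne l}\operatorname{Var}E(g_j\mid\theta_l)\ge\eta^2Eg_l^2/(k-1).
$$
Apply $SI(\eta')$ given $\theta_l$, take expectations and sum over $l$:
$$
(1+\eta)(k-1-\eta)\le(1+\eta')\{k-1-\eta^2/(k-1)\}.
$$
Full support gives $\eta<k-1$. Divide by $k-1-\eta$ and rearrange. ∎

Let $\mathcal H(m,\ell;\eta,A)$ be the statement that every system with at most $m$ components and floor $\ell$ satisfies $SI(\eta)$ and $\operatorname{Cov}U\preceq AI$.

**Lemma S-1.3.** *The statement $\mathcal H(8H,1;\delta/4,3)$ holds. For $m\ge2$, $\mathcal H(m,\ell;\delta/4,3)$ implies $\mathcal H(2m,\ell;\delta,18)$.*

*Proof.* With at most $8H$ components, $|f-s|\le8H\epsilon\le8c_0\delta$. Hence $\operatorname{Cov}U\preceq I$. Also, $\sum_i\log f_i$ differs from its linearization at $s$ by at most $32c_0^2\delta^2$. The linearization defines a product law, and comparing variances with that law gives $SI(\delta/4)$.

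For $m<k\le2m$, iterating Lemma S-1.2(c) from $\eta=\delta/4$ gives a constant at most $(2m-1)\eta/(m-1-m\eta)\le\delta$. Part (a), applied to $p\cdot U$, multiplies the covariance bound by at most $\prod_{k=m+1}^{2m}k/(k-2)\le6$. ∎

### S-1.2 Recovering the constants

**Proposition S-1.4.** *Assume $\mathcal H(m_0,\ell;\delta,18)$. Then every system with $m\in[8H,m_0]$ components and floor $\ell+2\delta$ satisfies (S.1), $SI(\delta/4)$ and $\operatorname{Cov}U\preceq3I$.*

*Proof.* Fix such a system. We shall often use
$$
m^{-1/2}\|u\|\le\|u\|_*\le\delta\|u\|.
$$
The idea is to compare two perturbations: pinning a component at $t$, and moving $s$ infinitesimally in the direction $x_t$. Steps 1–4 show that their effects nearly agree. Step 5 combines this with the concavity of the logarithm.

**Step 1: auxiliary signs.** Add $\sigma,\sigma'\in\{-1,1\}^n$, with joint law proportional to
$$
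\prod_jG(\theta_j)\prod_i(f_i+\delta\sigma_i+\delta\sigma_i').
$$
The law of $\theta$ is unchanged. Given $\theta$, the pairs $(\sigma_i,\sigma'_i)$ are independent, with
$$
E(\sigma_i\mid\theta)=E(\sigma'_i\mid\theta)=\delta U_i,\qquad\operatorname{Cov}(\sigma_i,\sigma_i'\mid\theta)=-\delta^2U_i^2.\tag{S.2}
$$

Pin any components and signs. The free components form a system with floor $\ell$, and (S.2) holds for the free signs with that system's $U$. Consider $\sum g_j(\theta_j)$ plus a linear form in the free signs with coefficient vector $p$, and put $\kappa^2=\sum\operatorname{Var}g_j$. Conditioning on $\theta$ bounds its variance by
$$
\{(1+\delta)^{1/2}\kappa+6\delta|p|\}^2+(1+\delta^2)|p|^2\le(1+C\delta)(\kappa^2+|p|^2).
$$
Each free sign has variance at least $1-\delta^2$, so $SI(C\delta)$ holds. There are at most $e^L$ coordinates. Lemma S-1.2(b) therefore gives an absolute constant $C_1\ge1$ such that
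$$
\operatorname{Var}\Phi\le C_1\mathcal E(\Phi)\quad\text{for the joint law and all its pinnings.}\tag{S.3}
$$

For $v\in\mathbb C^n$ let $e_v=\prod_i(1+v_i\sigma_i/\delta)$. We have the identity
$$
\tfrac12\sum_{\sigma_i=\pm1}(z+\delta\sigma_i)(1+v_i\sigma_i/\delta)=z+v_i .
$$
Thus *reweighting by $e_v$ and summing over $\sigma$ replaces $s$ by $s+v$*.

Put $c_1=(16C_1)^{-1/2}$ and $r=c_1\delta$. The ratio $H\epsilon/r\le c_0/c_1$ is as small as we please. For real $|v|\le r$ we have $\mathcal E(e_v)\le4c_1^2Ee_v^2$. By (S.3), $Ee_v^2\le2(Ee_v)^2$ under every pinning.

At floor $\ell$ and for $k\le m$, the Hessian $\nabla^2\log Z_k=\operatorname{Cov}U-\operatorname{diag}(EU_i^2)$ has norm at most 18. Moreover,
$$
\bar U:=EU=E\,\nabla\log Z_{m-k}(s+x_{\theta_1}+\dots+x_{\theta_k}).
$$
Hence $|\nabla\log Z_{m-k}(s+v)-\bar U|\le1$ for $k\le H+2$ and real $|v|\le2\delta$. In this range,
$$
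Z_{m-k}(s+v)\asymp Z_{m-k}(s)e^{\bar U\cdot v}.
$$
Let $G^*$ be the probability vector proportional to $G(t)e^{\bar U\cdot x_t}$. It follows that, after pinning $\theta_1,\dots,\theta_k$ with $k\le H+1$, for real $|v|\le r$ and $j>k$,
$$
Ee_v\asymp(Ee_v^2)^{1/2}\asymp e^{\bar U\cdot v},\qquad\frac{E[e_v1\{\theta_j=t\}]}{Ee_v}\asymp G^*(t)\asymp\frac{\rho_t}m.\tag{S.4}
$$
Here and below, $\rho$ and $\bar U$ refer to the unpinned system.

**Step 2: two second moment bounds.** Let $I_1=\{1,\dots,\lfloor m/2\rfloor\}$, and let $I_2$ be its complement. Pin $\theta_1,\dots,\theta_k$, with $k\le H$. Let $\nu_t$ count the $j\in I_1$ with $j>k$ and $\theta_j=t$. Choose real vectors $v_t$ with $|v_t|\le r$. Let $X_t^0,X_t^1,X_t^2$ be the variables
$$
e_{v_t},\qquad\nu_te_{v_t},\qquad\nu_t(\nu_t-1)e_{v_t},
$$
each divided by its expectation. We claim that, for every $u$,
$$
E\Big\{\sum_t\rho_tu_t(X^1_t-X_t^0)\Big\}^2\le C\|u\|^2,\tag{S.5}
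$$
$$
E\Big\{\sum_t\rho_tu_t(X_t^2-2X^1_t+X_t^0)\Big\}^2\le C|u|^2\qquad(k<H).\tag{S.6}
$$

Each sum has the form $\Phi_u=\sum_t\rho_tu_tq_t(\nu_t)X_t^0$ and has mean zero for every $u$. We bound $\mathcal E(\Phi_u)$.

The variable $\Phi_u$ is affine in $\sigma_i$. On $\{\sigma_i=1\}$ its slope equals $\Phi_{u^{(i)}}$, where $u_t^{(i)}=u_tv_{ti}/(\delta+v_{ti})$. This event has probability at least $1/2$ given the other coordinates. So the signs contribute at most $2\sum_iE\Phi_{u^{(i)}}^2$, and
$$
\sum_i(u_t^{(i)})^2\le4c_1^2u_t^2 .
$$

For a component $j$, compare $\Phi_u$ with its value when $j$ is left out of the counts. By exchangeability and (S.4), the components contribute at most
$$
C\sum_t\rho_t^3u_t^2\,E\big[\{q_t(\nu_t)-q_t(\nu_t-1)\}^2(X_t^0)^2\mid\theta_{k+1}=t\big].\tag{S.7}
$$
Suppose that (S.7) obeys the claimed bound. Let $\Lambda$ be the best constant in the claim, which is finite because $\mathcal T$ is finite. Then (S.3) gives
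$$
\Lambda\le C_1(C+8c_1^2\Lambda)=CC_1+\Lambda/2 .
$$
It therefore suffices to bound (S.7).

Put $\mu_t=E[\nu_tX_t^0]$ and $\mu_t'=E[(\nu_t-1)X_t^1]$. Both are $\asymp\rho_t$ by (S.4). In (S.5) the increment of $q_t$ is $1/\mu_t$, so (S.7) is at most $C\|u\|^2$. This proves (S.5).

In (S.6) the increment is $2(\nu_t-1-\mu_t')/(\mu_t\mu'_t)$. Apply (S.5) with the further pin $\theta_{k+1}=t$ and with $u$ supported at $t$. Together with (S.4), this gives
$$
E[(\nu_t-1-\mu'_t)^2(X_t^0)^2\mid\theta_{k+1}=t]\le C\rho_t .
$$
So (S.7) is at most $C|u|^2$, which proves (S.6).

**Step 3: the effect of repeated pinning.** Let $\mathcal F_1$ be generated by $(\theta_{I_1},\sigma)$, and $\mathcal F_2$ by $(\theta_{I_2},\sigma')$. Let $W$ be $\mathcal F_2$-measurable with mean zero, and suppose that $W_1=E(W\mid\mathcal F_1)$ has $EW_1^2\le1$.

Let $\Psi(k,v)$ be the mean of $W$ when the first $k$ components are deleted and $s$ is replaced by $s+v$. It is a rational function of $v$. Put
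$$
\psi_t(k)=\Psi(k,kx_t)=E(W\mid\theta_1=\dots=\theta_k=t),
$$
and let $\Delta$ denote the forward difference in $k$.

For $k\le H-2$, pin $\theta_1,\dots,\theta_k$ at values for which the conditional mean of $W_1^2$ is at most 1. Take $v_t=kx_t-\sum_{j\le k}x_{\theta_j}$ in Step 2. Then $E[X_t^lW_1]=\psi_t(k+l)$ for $l=0,1,2$. By Cauchy–Schwarz, for every $u$,
$$
\Big|\sum_t\rho_tu_t\Delta\psi_t(k)\Big|\le C\|u\|,\qquad\Big|\sum_t\rho_tu_t\Delta^2\psi_t(k)\Big|\le C|u|.\tag{S.8}
$$

We next construct real polynomials $p_t$ of degree at most $L$, and a number $\zeta$ independent of $t$, such that
$$
\begin{aligned}
|p_t(k)-\psi_t(k)|&\le CM^{-2}\qquad(k=0,\dots,H),\\
|p_t'(0)-\zeta-x_t\cdot\nabla_v\Psi(0,0)|&\le CM^{-2}.
\end{aligned}\tag{S.9}
$$
Pin $\theta_1,\dots,\theta_H$ so that the conditional mean of $W_1^2$ is at most 1, and put $v_0=\sum_{j\le H}x_{\theta_j}$. For the rest of this step, $E$ and $\|\cdot\|_2$ refer to this pinned law.

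Let $\Xi(v)=e_ve^{-\bar U\cdot v}$. For complex $|v|\le r$ we have $|e_v|\le2e_{\operatorname{Re}v}$, so $\|\Xi(v)\|_2\le C$ by (S.4). By Cauchy's estimate, the homogeneous Taylor terms of $\Xi$ satisfy $\Xi_0=1$ and $\|\Xi_d(v)\|_2\le C(|v|/r)^d$.

Let $\xi_1,\xi_2,\dots$ be independent copies of $x_t$ with $t\sim G^*$. Summing over the components $k+1,\dots,H$ gives, for $0\le k\le H$,
$$
\Psi(k,v)=\frac{E[\bar\Xi(k,v)W_1]}{E\,\bar\Xi(k,v)},\qquad\bar\Xi(k,v)=E_\xi\,\Xi(v-v_0+\xi_1+\dots+\xi_{H-k}).
$$
Replace $\Xi$ by $\Xi_d$ in the last expression. The result is a polynomial $P_d(k,v)$, of degree at most $d$ in $k$. Indeed, a moment of order at most $d$ of a sum of independent copies is a polynomial of degree at most $d$ in the number of copies.

For $|v|\le8H\epsilon$ and integers $0\le k\le H$, we have $\|P_d(k,v)\|_2\le C(10H\epsilon/r)^d$. For $1\le d\le H$, interpolate at $d+1$ of these integers with spacing $\lfloor H/d\rfloor\ge H/(2d)$. On the disc $|z|\le8H$, the absolute values of the Lagrange basis polynomials sum to at most $(18d)^d2^d/d!\le100^d$. Hence on that disc
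$$
\|P_d(z,v)\|_2\le C(1000H\epsilon/r)^d .
$$

Let $\tilde P=\sum_{d\le H}P_d$. For small $c_0$ we get $\|\tilde P-1\|_2\le1/4$ on $\{|z|\le8H,\ |v|\le8H\epsilon\}$, and $\|\tilde P-\bar\Xi\|_2\le8^{-H}$ at $z=0,\dots,H$. The function $\tilde\Psi=E[\tilde PW_1]/E\tilde P$ is therefore holomorphic and bounded by 2 on this set. At $z=0,\dots,H$ it is within $C8^{-H}$ of $\Psi$.

Let $p_t$ be the Taylor polynomial of degree $L$ of $z\mapsto\tilde\Psi(z,zx_t)$, and let $\zeta=\partial_z\tilde\Psi(0,0)$. Cauchy's estimates and $8^{-L}\le M^{-2}$ give (S.9).

**Step 4: comparison of the two perturbations.** Return to the unpinned law. For centred $u$, put $\bar f=Ef$ and $a_i=\sum_t\rho_tu_tx_{ti}/\bar f_i$, and define
$$
\Phi_1=mu(\theta_1)-\sum_ia_i\bar f_i\sigma_i/\delta,\qquad\Phi_2=mu(\theta_m)-\sum_ia_i\bar f_i\sigma'_i/\delta .
$$
We claim that, for every $\mathcal F_2$-measurable $W$,
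$$
|\operatorname{Cov}(\Phi_1,W)|\le C\|u\|_*\operatorname{sd}\{E(W\mid\mathcal F_1)\}.\tag{S.10}
$$

Normalize $W$ as in Step 3, and let $p=\sum_t\rho_tu_tp_t$. We have $\partial_{v_i}\Psi(0,0)=\operatorname{Cov}(\sigma_i/\delta,W)$ and $\sum_t\rho_t|u_t|\le m\|u\|_*$. So (S.9) gives
$$
\operatorname{Cov}(\Phi_1,W)=\sum_t\rho_tu_t\{\Delta\psi_t(0)-x_t\cdot\nabla_v\Psi(0,0)\}=\Delta p(0)-p'(0)+O(\|u\|_*).
$$
The number $\zeta$ drops out because $u$ is centred.

Let $\|\cdot\|_\infty$ be the supremum norm on $[0,H-2]$. For a polynomial $q$ of degree at most $L$, Markov's inequality for polynomials gives
$$
\|q'\|_\infty\le\frac{2L^2}{H-2}\|q\|_\infty\le3\delta\|q\|_\infty .
$$
Hence $\|q\|_\infty$ is at most twice the maximum of $|q|$ over the integers of the interval, as in Ehlich and Zeller (1964).

The Euler–Maclaurin identity reads $q'=\sum_{l\ge0}\mathsf b_l(\Delta q)^{(l)}$, where $\sum_l\mathsf b_lz^l=z/(e^z-1)$, so that $\mathsf b_0=1$ and $|\mathsf b_l|\le1$. Applying it to $q$ and to $\Delta q$ gives
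$$
|\Delta q(0)-q'(0)|\le2\|(\Delta q)'\|_\infty\le C\min\{\delta\|\Delta q\|_\infty,\ \|\Delta^2q\|_\infty\}.
$$
Split $p$ into the terms with $\rho_t\le\delta^{-2}$ and those with $\rho_t>\delta^{-2}$. Use the first bound of (S.8) for the former and the second bound for the latter, transferring them to the $p_t$ by (S.9). Each part contributes at most $C\|u\|_*$. This proves (S.10).

The same inequality holds with the two halves exchanged, and so $\operatorname{sd}\{E(\Phi_2\mid\mathcal F_1)\}\le C\|u\|_*$. Taking $W=\Phi_2$ in (S.10) now gives
$$
|\operatorname{Cov}(\Phi_1,\Phi_2)|\le C\|u\|_*^2.\tag{S.11}
$$

**Step 5: conclusion.** Put $\tilde x_t=x_t-Ex_{\theta_1}$ and $\tau_i^2=M\gamma_i^2$, so that $\sum_i\tau_i^4=\epsilon^2$. Apply (S.3) to a partial sum $\sum_{j\in I}\tilde x_{\theta_ji}$ and to its square. This shows that its $L^4$ norm is at most $C\tau_i$. Define
$$
y_i=(f_i-\bar f_i)/\bar f_i,\qquad V_i=\bar f_iU_i,\qquad R_i=y_i(1-V_i).
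$$
Then $V_i=1-y_i+R_i$. Both $|y_i|$ and $|1-V_i|$ are at most $|f_i-\bar f_i|$. Hence, for every vector $w$,
$$
EV_i^2\le1+C\sqrt\epsilon,\qquad\operatorname{sd}(w\cdot R)\le C\epsilon|w|.\tag{S.12}
$$

Let $S'=S_u-a\cdot V$. By (S.2) and exchangeability,
$$
\operatorname{Cov}(\Phi_1,\Phi_2)=\operatorname{Var}S'-\|u\|^2-\sum_ia_i^2EV_i^2+\frac{\operatorname{Var}S_u-\|u\|^2}{m-1}.
$$
Therefore (S.11) gives
$$
\operatorname{Var}S'\le\|u\|^2+(1+C\sqrt\epsilon)|a|^2+C\|u\|_*^2.\tag{S.13}
$$

We also need the covariance of $S'$ with $a\cdot R$. Take
$$
W=\sum_ia_iy_i'(1-\bar f_i\sigma_i'/\delta),\qquad y_i'=\frac m{|I_2|\bar f_i}\sum_{j\in I_2}\tilde x_{\theta_ji}.
$$
Conditioning on $\theta$ gives $\operatorname{Var}W\le C(\epsilon^2+\epsilon/\delta^2)|a|^2\le|a|^2$. With $Q_i=\sum_ju(\theta_j)\tilde x_{\theta_ji}/\bar f_i$, (S.2) and exchangeability give
$$
\begin{aligned}
\operatorname{Cov}(\Phi_1,W)={}&\frac m{m-1}\Big\{\operatorname{Cov}(S_u,a\cdot R)-\sum_ia_iE[Q_i(1-V_i)]\Big\}\\
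&-\operatorname{Cov}(a\cdot V,a\cdot R)-\sum_ia_i^2E[y_i'V_i^2].
\end{aligned}
$$
This differs from $\operatorname{Cov}(S',a\cdot R)$ by three small terms.

- The last sum is $O(\sqrt\epsilon|a|^2)$.
- We have $EQ_i=a_i$, $\operatorname{sd}Q_i\le2\gamma_i\|u\|$ and $\sum_i\gamma_i^2\tau_i^2=\epsilon^2/M$. So the sum containing $Q_i$ is $O(\sqrt\epsilon|a|^2+|a|\|u\|_*)$.
- By (S.12), $\operatorname{Cov}(S_u,a\cdot R)/(m-1)=O(|a|\|u\|_*)$.

Thus (S.10) gives
$$
|\operatorname{Cov}(S',a\cdot R)|\le C|a|\|u\|_*+C\sqrt\epsilon|a|^2.\tag{S.14}
$$

Define $(Ju)_t=\sum_ia_i\tilde x_{ti}/\bar f_i$. This is a linear map on centred functions, and $\langle u,Ju\rangle=|a|^2\ge0$. So every centred $g$ can be written as $u+Ju$. Then $S_g=S_u+a\cdot y$, which equals $S'+a\cdot R$ plus a constant. By (S.12)–(S.14),
$$
\operatorname{Var}S_g\le\|u\|^2+2|a|^2+C\|u\|_*^2.\tag{S.15}
$$
The three assertions follow from this bound.

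*Proof of (S.1).* We have $\|g\|^2=\|u\|^2+2|a|^2+\|Ju\|^2$. Since $\delta$ is small, also $C\|u\|_*^2\le2C\|g\|_*^2+\|Ju\|^2$. This gives (S.1) for centred $g$. If $g$ has mean $\bar g$, use $\|g-\bar g\|^2=\|g\|^2-m\bar g^2$ and $\|g-\bar g\|_*^2\le2\|g\|_*^2+2\delta^2m\bar g^2$.

*Spectral independence.* Let $\mathsf Tg=E\{g(\theta_2)\mid\theta_1=\cdot\}$ on centred functions. Then $\operatorname{Var}S_g=\|g\|^2+(m-1)\langle g,\mathsf Tg\rangle$. By (S.1), $-I\preceq(m-1)\mathsf T\preceq C\delta^2I$. For centred $g_1,\dots,g_m$ with sum $g$,
$$
m\operatorname{Var}\sum_jg_j(\theta_j)=\sum_j\langle g_j,(I-\mathsf T)g_j\rangle+\langle g,\mathsf Tg\rangle\le(1+C\delta^2)\sum_j\|g_j\|^2 .
$$
This gives $SI(\delta/4)$.

*Covariance of $U$.* Take $g_t=\sum_iw_i\tilde x_{ti}/\bar f_i$, so that $S_g=w\cdot y$. Then $\|u\|^2+|a|^2=\langle g,u\rangle=w\cdot a$, whence $|a|\le|w|$. By (S.15), $\operatorname{Var}(w\cdot y)\le2w\cdot a\le2|w|^2$. Now (S.12) gives $\operatorname{Cov}V\preceq3I$. Since $\bar f_i\ge1$, the same holds for $U$. ∎

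### S-1.3 Proof of Theorem S-1.1

Start from $\mathcal H(8H,1;\delta/4,3)$, and alternate Lemma S-1.3 with Proposition S-1.4. Each round doubles the number of components covered and raises the floor by $2\delta$. At most $\log_2M\le2L$ rounds are needed, so the floor stays at most 5. The last round gives (S.1) and $\mathcal H(M,5;\delta/4,3)$. Lemma S-1.2(b) gives the remaining assertion. ∎

## S-2 Proofs of the results of Section 4

Let $k_i=\inf_tK(Y_i\mid t)$, and put
$$
s_i=5,\qquad x_{ti}=\frac5M\Big\{\frac{K(Y_i\mid t)}{k_i}-1\Big\},\qquad\gamma_i=\frac{5B(Y_i)}M .
$$
Then $f_i=5f_\theta(Y_i)/k_i$ and $\epsilon=25\beta_n/M$. For large $C_*$, (A1) implies $\epsilon\le c_0L^{-4}$. So Theorem S-1.1 applies to the posterior whenever the components are a priori independent with a common finitely supported law.

### S-2.1 Proof of Theorem 4.1

Take $G=\lambda$, and abbreviate $\mathcal L(\sum_k\lambda_k\delta_{t_k})$ to $\mathcal L(\lambda)$. By (S.1),
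$$
\frac{d^2}{dz^2}\log\mathcal L\big(\{\lambda_t(1+zg_t)\}_t\big)\Big|_{z=0}=\operatorname{Var}S_g-\|g\|^2\le C_0|g|^2 .
$$
That is, $\nabla^2\log\mathcal L\preceq C_0\operatorname{diag}(\lambda_t^{-2})$, which is the first assertion. The posterior density of the weights is proportional to $\mathcal L(\lambda)\prod_t\lambda_t^{\alpha G_0(t)-1}$ on the simplex. The second assertion follows on taking $C_*\ge2(C_0+1)$. ∎

### S-2.2 Proof of Theorem 4.2

In case 3, a finite partition with the oscillation bound of (A2) exists because each $\log K(Y_i\mid\cdot)$ is bounded. In all cases, replace the kernel on each cell by its value at one point of the cell. This changes the likelihood by a factor in $[e^{-1},e]$, and hence changes $T_{\rm rel}$ by a bounded factor. So assume that the kernel is constant on cells.

The inequality $\operatorname{Var}\Phi\le C\mathcal E(\Phi)$ now holds for a priori independent components with *any* common law. Indeed, Theorem S-1.1 applies to the labels in every finite refinement of the partition, and functions of such labels are dense in $L^2$. This proves case 3.

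For finite $\alpha$, let $c_j$ be the cell of $\theta_j$, let $m_t=\#\{j:c_j=t\}$, and let $\alpha_t=\alpha G_0(\Theta_t)$. Introduce $\lambda\in(0,\infty)^N$ so that $(\lambda,c)$ has density proportional to
$$
\prod_t\lambda_t^{\alpha_t+m_t-1}e^{-\lambda_t}\prod_if_\theta(Y_i).
$$
Independently, draw one $F_t\sim DP(\alpha G_0|_{\Theta_t})$ for each cell, and then draw $\theta_j\sim F_{c_j}$. The resulting law of $\theta$ is $\Pi$.

The density of $\lambda$ is proportional to $\mathcal L(\lambda)\prod_t\lambda_t^{\alpha_t-1}e^{-\lambda_t}$. By Section S-2.1, its negative logarithm $\mathcal V$ has Hessian at least $(\alpha_*/2)\operatorname{diag}(\lambda_t^{-2})$. The inequality of Brascamp and Lieb (1976) states that $\operatorname{Var}\phi\le E[\nabla\phi^{\mathsf T}(\nabla^2\mathcal V)^{-1}\nabla\phi]$ for such a density. Therefore
$$
\operatorname{Var}E(\Phi\mid\lambda)\le\frac2{\alpha_*}E\sum_t\operatorname{Cov}(\Phi,m_t\mid\lambda)^2\le\frac{4M}{\alpha_*}E\operatorname{Var}(\Phi\mid\lambda).
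$$
The last step uses $\operatorname{Cov}\{(m_t)_t\mid\lambda\}\preceq2MI$, which follows from (S.1). Thus
$$
\operatorname{Var}\Phi\le(1+4M/\alpha_*)\,E\operatorname{Var}(\Phi\mid\lambda).\tag{S.16}
$$

Given $\mathcal G=(\lambda,F_1,\dots,F_N)$, the law of $\theta$ is the posterior for independent components with common law proportional to $\sum_t\lambda_tF_t$. Hence
$$
E\operatorname{Var}(\Phi\mid\mathcal G)\le C\sum_jE\operatorname{Var}(\Phi\mid\theta_{-j},\mathcal G)\le C\mathcal E(\Phi).\tag{S.17}
$$
If the cells are points, the $F_t$ are deterministic, and (S.16) and (S.17) prove case 1.

For case 2 we use two known facts. First, the squared maximal correlation between a Dirichlet vector of total mass $A$ and a sample of size $k$ from it is $k/(A+k)$ (see Khare and Zhou, 2009). This extends to the Dirichlet process through finite partitions. Second, the maximal correlation of a family of independent pairs is the largest of the individual ones (Witsenhausen, 1975).

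Apply these facts given $(\lambda,c)$, and recall that $(F_t)_t$ is independent of $(\lambda,c)$. Given $\lambda$, the squared maximal correlation between $(F_t)_t$ and $\theta$ is then at most $M/(\alpha_*+M)$. So
$$
E\operatorname{Var}(\Phi\mid\lambda)\le(1+M/\alpha_*)\,E\operatorname{Var}(\Phi\mid\mathcal G).
$$
Together with (S.16) and (S.17), this proves case 2. ∎

## S-3 Proofs of the results of Section 5

### S-3.1 Proof of Theorem 5.1

Write the numbers of components at $-h,0,h$ as $(M/3,M/3,M/3)+z$, where $z=(z_-,z_0,z_+)$ sums to zero. The function $r_z=\sum_tz_tK(\cdot\mid t)/f_0$ is bounded and has mean zero under the true density $f_0$. For fixed $z$, since $M\to\infty$ and $M=o(\sqrt n)$, the log-likelihood ratio against $z=0$ is
$$
\sum_i\log\{1+r_z(Y_i)/M\}=-\frac n{2M^2}\{Q(z)+o_P(1)\},\qquad Q(z)=E_0r_z^2 .
$$
The ratio of the prior probabilities of any two fixed values of $z$ tends to one, uniformly in $\alpha$.

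As $h\to0$, $Q(z)/h^2\to(z_+-z_-)^2$. Let $z^*=(1,-2,1)$. Each of the six vectors $z$ obtained from $z^*$ by moving one component has $|z_+-z_-|\ge1$. So we can fix $h$ such that $Q(z)\ge Q(z^*)+h^2/2$ for all six. Also $Q(z^*)>0$, by linear independence of the three normal densities.

Let $A$ be the event $\{z=z^*\}$. With probability tending to one, $\Pi(A)\le\Pi(z=0)$, and so $\operatorname{Var}_\Pi1_A\ge\Pi(A)/2$. The quantity $M^{-1}\mathcal E(1_A)$ is the stationary probability of a step from $A$ to its complement. It is at most the posterior mass of the six neighbours, which is at most $\Pi(A)\exp\{-h^2n/(5M^2)\}$ with probability tending to one. The theorem follows. ∎

### S-3.2 Proof of Theorem 5.2

We reduce from exact cover by 3-sets, which is NP-complete (Garey and Johnson, 1979). An instance consists of $N$ distinct triples in $\{1,\dots,3q\}$, and asks whether $q$ of them form a partition. We may assume that $q$ is large.

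Let $D$ be the power of two in $(3q,6q]$. The sample space is $\{-1,1\}^{\log_2D}$, and $\chi_1,\dots,\chi_{3q}$ are distinct nonconstant characters on it. Take $n=Dq^p$, with the integer $p=p(b)$ so large that $M\ge q$, $n/M^2\ge q^2$ and $MN\le n$. The data contain every point $n/D$ times.

The parameter space consists of the empty set, with $G_0$-mass $1-1/M$, and the triples, each with mass $1/(MN)$. Put
$$
K(y\mid T)=\frac1D\Big\{1+\frac1{18}\sum_{e=1}^{3q}\Big(1\{e\in T\}-\frac1M\Big)\chi_e(y)\Big\}.
$$
This is a probability vector with $2/3\le DK\le4/3$, so $B\le2$. If $d_e$ of the components contain $e$, then
$$
Df_\theta=1+\frac1{18M}\sum_e(d_e-1)\chi_e .
$$
The normalized likelihood $\prod_iDf_\theta(Y_i)$ equals one when the nonempty components form an exact cover. Otherwise, orthogonality and the bound $\log(1+x)\le x-x^2/4$ for $|x|\le1/3$ show that it is at most
$$
\exp\{-n/(1296M^2)\}\le e^{-q^2/1296}.
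$$

Suppose that a cover exists. The urn produces $M-q$ empty sets followed by that cover with probability at least $\frac14(2M^2N)^{-q}=e^{-O(q\log q)}$. Exact covers then have posterior probability $1-o(1)$, and an approximate sampler finds one with probability greater than $1/2$. A proposed cover can be checked in polynomial time, so NP = RP. ∎

## S-4 Proof of Proposition 6.1

The argument is the usual one for a finite model, as in Barron and Cover (1991) and Zhang (2006), combined with random rounding.

Let $D=\min(N,M)$. The density $f_\theta$ depends only on the vector of counts. There are $\binom{M+N-1}M\le(M+\alpha)^D$ such vectors. Each has prior probability at least $\binom{M+\alpha-1}M^{-1}\ge(M+\alpha)^{-\alpha_*D}$.

Place $\lfloor MF_0(t)\rfloor$ components at each $t$. Draw the remaining components, at most $D$ of them, independently with probabilities proportional to the fractional parts. The resulting density has mean $f_0(y)$ and variance at most $D\sup_tK(y\mid t)^2/M^2$. So some realization $f^*$ satisfies
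$$
KL(f_0\|f^*)\le\int\frac{(f_0-f^*)^2}{\inf_tK(y\mid t)}\,dy\le\frac{D\,E_0B(Y_1)^2}{M^2}.
$$

Put $h^2(f)=\int(\sqrt f-\sqrt{f_0})^2$ and $\Lambda(f)=\prod_i(f/f_0)(Y_i)$. Let $\Sigma$ be the sum of $\Lambda(f)^{1/2}e^{nh^2(f)/2}$ over all count vectors. Then $E_0\Sigma\le(M+\alpha)^D$, and
$$
nh^2(f_\theta)\le2\log\Sigma-\log\Lambda(f_\theta).
$$
By nonnegativity of relative entropy, the posterior mean of $\log\Lambda$ is at least the logarithm of the prior mean of $\Lambda$. The latter is at least $\log\Lambda(f^*)-\alpha_*D\log(M+\alpha)$. Jensen's inequality now gives
$$
nE_0E_\Pi h^2(f_\theta)\le(2+\alpha_*)D\log(M+\alpha)+nKL(f_0\|f^*).
$$
Finally, $\int(f_\theta-f_0)^2f_0\le4\bar K^2h^2(f_\theta)$. ∎
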